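# Best case running time of a branch-and-cut algorithm using a semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Chvátal's hard knapsack problems have $n$ independent random weights from $\{1,\dots,M\}$, where $M\ge10^{n/2}$. This paper considers algorithms that branch on variables and apply between one and $n^{o(1)}$ rounds of all split cuts, including all Chvátal-Gomory cuts, at every node. Let $M=n^{(\alpha+o(1))n}$. With high probability, the smallest tree proving that the knapsack cannot be filled exactly has $2^{(1-\alpha)_+n+o(n)}$ leaves for the linear relaxation. For the semidefinite relaxation, with cuts in all matrix variables, it has $2^{(1-2\alpha)_+n+o(n)}$ leaves. In particular, for $1/2<\alpha<1$ such cuts alone and the semidefinite relaxation alone both need exponential trees, while together they need no branching. Proving optimality, on the other hand, needs $2^{n-o(n)}$ leaves with high probability for every $M\ge10^{n/2}$, even with the semidefinite relaxation and $n^\rho$ rounds of cuts, $\rho<1/8$.

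**Key words:** Semidefinite relaxation, branch-and-cut algorithm, split cuts, random knapsack problem.

## 1 Introduction

Chvátal [4] showed that branch-and-bound with linear bounds and dominance needs exponential time on knapsack problems with large random weights, however the branching variables are chosen. Jarre [16] showed that the semidefinite relaxation of the max-cut problem does not change this. He named two tools that his analysis leaves out: further inequalities, such as the triangle inequalities, and Chvátal-Gomory cuts. Both are included here. For branching on variables and up to $n^{o(1)}$ rounds of cuts with arbitrary coefficients, the exponent of the best case running time is determined.

The answer depends on the task. For proving optimality, all these tools together save only a subexponential factor over complete enumeration. For proving that the knapsack cannot be filled exactly, cuts do help once the weights have order $n\log n$ bits, and the semidefinite relaxation doubles the saving in the exponent.

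Earlier lower bounds treat cuts and semidefinite relaxations for knapsack problems separately. Hunsaker and Tovey [15] added simple lifted cover inequalities to Chvátal's analysis. Grigoriev [12] proved degree bounds for sums of squares when all weights are equal. Exponential bounds for split cuts [7] and for general branching [8] are known for other, specially constructed linear systems. On the positive side, Furst and Kannan [10] gave short certificates for almost all subset sum problems with $M\ge n^{Cn}$, and Pataki, Tural and Wong [17] obtained small trees for large coefficients by basis reduction. The semidefinite upper bound below rests on the lattice certificates of Aharonov and Regev [1]. It is shown that cuts of a kind already used in semidefinite solvers [14] can express these certificates. Most of the paper is devoted to the matching lower bound.

## 2 The instances of Chvátal

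Let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,M\}$, let $e$ be the all-one vector, and let $\beta=\lfloor a^Te/2\rfloor$. The optimization problem is

$$\min\ a^Tx\ \mid\ a^Tx\ge\beta,\ x\in\{0,1\}^n. \tag{1}$$

As in [16], the question whether its optimal value equals $\beta$ is also considered:

$$a^Tx=\beta,\quad x\in\{0,1\}^n. \tag{2}$$

Throughout this section $M=M(n)\ge10^{n/2}$. With high probability (w.h.p., i.e. with probability tending to one), (2) then has no solution and all subset sums are distinct. Dominance therefore never applies and is omitted.

### 2.1 A branch-and-cut framework

The linear relaxation of (2) is $K_{LP}=\{x\in[0,1]^n\mid a^Tx=\beta\}$. Put $z=2x-e$, $a_0=a^Te-2\beta$ and $\bar a=(a_0,a)$. The semidefinite relaxation consists of matrices indexed by $0,\dots,n$:

$$K_{SDP}=\{X\succeq0\mid \operatorname{diag}(X)=e,\ X\bar a=0\}.$$

This is the set on which the relaxation in [16] has value zero. A polynomial $f(x)$ of degree at most two defines an affine function $f[X]$: write $f$ in terms of $z$, and replace $z_i$ by $X_{0i}$ and $z_iz_j$ by $X_{ij}$.

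The set $K^+_{SDP}$ is obtained by adding all *local inequalities*. These are the inequalities $f[X]\ge0$ where $f\ge0$ on $\{0,1\}^n$ and $f$ involves at most $n/\log^2n$ variables. They include the triangle inequalities.

The *split closure* [6] of a convex set $K$ is

$$K'=\bigcap_f\operatorname{conv}\big((K\cap\{f\le0\})\cup(K\cap\{f\ge1\})\big).$$

Here $f$ ranges over all polynomials in $x$ with integer coefficients, of degree at most one in the linear case and at most two in the semidefinite case. All Chvátal-Gomory cuts are valid for $K'$. Let $K^{(r)}$ be the result of $r$ rounds of this operation.

**Algorithm 1 (Branch-and-cut with relaxation $K$ and $r$ rounds)**

1. Start with one open subproblem, in which no variable is fixed.
2. Remove an open subproblem from the list. Let $\tilde K$ be the part of $K$ that agrees with its fixed variables.
3. If $\tilde K^{(r)}=\emptyset$, the subproblem is a leaf. Otherwise choose a free variable and open the two subproblems in which it is zero and one.
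4. If a subproblem is open, return to Step 2.

Let $N(K,r)$ be the smallest possible number of leaves. The cuts are free of charge. Since the closure is monotone, the model also covers cuts inherited from earlier nodes, as long as their total rank is at most $r$.

For problem (1), the algorithm is given the optimal value $\omega$ and only has to exclude better solutions. Its relaxation $K_{opt}$ is $K^+_{SDP}$ with $X\bar a=0$ replaced by

$$\big((a^Tx-\beta)(\omega-1-a^Tx)\big)[X]\ge0. \tag{3}$$

Together with $X\succeq0$, this implies the linear bounds $\beta\le (a^Tx)[X]\le\omega-1$.

### 2.2 Best case running time

Write $t_+=\max\{t,0\}$.

**Theorem 2.1** *Let $\log M/(n\log n)\to\alpha\in[0,\infty)$ and $1\le r\le n^{o(1)}$. Then w.h.p.*

$$N(K_{LP},r)=2^{(1-\alpha)_+n+o(n)},\qquad N(K_{SDP},r)=2^{(1-2\alpha)_+n+o(n)}.$$

*The second formula also holds for $K^+_{SDP}$.*

**Theorem 2.2** *If $M\ge(4\sqrt n)^n$, then w.h.p. at most $n^2$ Chvátal-Gomory cuts of rank one, of encoding length polynomial in $n$ and $\log M$, make $K_{SDP}$ empty. In contrast, w.h.p. $N(K^+_{SDP},0)=2^{n-o(n)}$. If $\alpha<1$ is as in Theorem 2.1 and $r\le n^\rho$ for a fixed $\rho<1-\alpha$, then w.h.p. $N(K_{LP},r)=2^{\Omega(n)}$.*

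**Theorem 2.3** *If $r\le n^\rho$ for a fixed $\rho<1/8$, then w.h.p. $N(K_{opt},r)=2^{n-o(n)}$.*

Below, $|t|_{\mathbb Z}$ is the distance from $t$ to the nearest integer. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$. Finally, $W\bullet X=\operatorname{trace}(WX)$.

## 3 Including one round of cuts

For an integer vector $w$ and an integer $k$, the inequality

$$\big((w^Tx-k)(w^Tx-k-1)\big)[X]\ge0 \tag{4}$$

is a Chvátal-Gomory cut for $K_{SDP}$, because $X\succeq0$ bounds its left hand side from below by $-1/4$. These are the inequalities of Boros and Hammer [3]; see also [9]. The next proof uses the dual Gaussian distribution of [1, 2].

**Lemma 3.1** *Consider (2) with $m$ weights from $\{1,\dots,M\}$ and any integer $\beta$. Let $c\in K_{LP}$ and $g(y)=\exp(-\pi\|y\|^2/s^2)$, and assume*

$$\sum_{x\in\mathbb Z^m,\ a^Tx=\beta}g(x-c)\le\tfrac12. \tag{5}$$

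*a) If $s=3m$, then one Chvátal-Gomory cut makes $K_{LP}$ empty.*

*b) If $s=3\sqrt m$, then at most $\binom{m+1}2+1$ cuts (4) with $\|w\|_\infty\le M$ make $K_{SDP}$ empty.*

**Proof.** For $w\in\mathbb Z^m$ let $p(w)=s^m\int_0^1\exp(-\pi s^2\|w-\theta a\|^2)\,d\theta$. If $a^Ty$ is an integer, Poisson summation gives

$$\sum_{x\in\mathbb Z^m,\ a^Tx=a^Ty}g(x-y)=\int_0^1\sum_{x\in\mathbb Z^m}g(x-y)e^{2\pi i\theta a^T(x-y)}d\theta=\sum_wp(w)\cos(2\pi w^Ty).$$

The case $y=0$ shows $\sum_wp(w)\ge1$. Draw $w$ with probability proportional to $p(w)$. For $y\perp a$, pairing $x$ with $-x$ gives $\mathbb E\cos(2\pi w^Ty)\ge g(y)$. Letting $y$ tend to zero along a line yields

$$\mathbb E(w^Ty)^2\le\|y\|^2/(2\pi s^2)\qquad(y\perp a). \tag{6}$$

Hence the projection $\bar w$ of $w$ onto $a^\perp$ satisfies $\mathbb E\|\bar w\|^2\le m/(2\pi s^2)$. For $y=c$, (5) and $1-\cos2\pi t\le2\pi^2|t|_{\mathbb Z}^2$ give $\mathbb E|w^Tc|_{\mathbb Z}^2\ge1/(4\pi^2)$.

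a) Here $m\,\mathbb E\|\bar w\|^2\le1/(18\pi)<1/(4\pi^2)$, so some $w$ has $\sqrt m\|\bar w\|<|w^Tc|_{\mathbb Z}$. On $K_{LP}$ the function $w^Tx$ then lies strictly between two consecutive integers.

b) Suppose that $X\in K_{SDP}$ satisfies (4) with $k=\lfloor w^Tc\rfloor$ for all $w$ with $\|\bar w\|\le1$. For such a $w$ put $\delta=|w^Tc|_{\mathbb Z}$. With $y=w^Tx-k$ or $y=k+1-w^Tx$,

$$(w^T(x-c))^2=(y-\delta)^2=\delta^2+2\delta\,y(y-1)+(1-2\delta)y^2 .$$

Thus $w^TSw\ge\delta^2$, where $S=((x-c)(x-c)^T)[X]$. The matrix $S$ is positive semidefinite, with $Sa=0$ and trace at most $m$. By (6) and Markov's inequality,

$$\frac1{18\pi}\ge\mathbb E\,w^TSw\ge\frac1{4\pi^2}-\frac14\Pr(\|\bar w\|>1)\ge\frac1{4\pi^2}-\frac1{72\pi},$$

which is false. Adding integer multiples of $(a,\beta)$ to $(w,k)$ does not change the cut on $K_{SDP}$, so the finitely many $w$ with $\|w\|_\infty\le M$ suffice. Helly's theorem gives the stated number. □

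To obtain the upper bounds, branch on the last $n-m$ variables. Subproblems with empty linear relaxation are leaves. For every other subproblem choose a point $c$. A fixed $x\in\mathbb Z^n$ satisfies $a^Tx=\beta$ with probability at most $2/M$, because this requires $a^T(2x-e)\in\{0,-1\}$. Also $\sum_{k\in\mathbb Z}\exp(-\pi\operatorname{dist}(k,[0,1])^2/s^2)\le s+2$. So (5) holds in all subproblems except with probability at most

$$4\cdot2^{n-m}(s+2)^m/M .$$

For $m=n$ and $s=3\sqrt n$ this proves the first statement of Theorem 2.2. For small $\delta>0$, the bound also tends to zero if $m\le(\alpha-\delta)n$ in case a), or $m\le(2\alpha-\delta)n$ in case b). Together with the trivial bound $2^n$, this proves all upper bounds of Section 2.2.

## 4 Including many rounds of cuts

**Proposition 4.1** *Fix $\kappa\in(0,1)$, $\rho\ge0$ and $\delta>0$. Let $M\ge2^n$, let $m$ be the least integer with $m^{\kappa m}\ge M$, and assume $m\le(1-\delta)n$ and $r\le n^\rho$. Suppose that*

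*a) $K=K_{LP}$ and $\rho<1-\kappa$, or*

*b) $K=K^+_{SDP}$ and $8\rho<1-2\kappa$.*

*Then w.h.p. $N(K,r)=\Omega(2^{n-m-\delta n})$, simultaneously for all integers $\beta$ with $|a^Te-2\beta|\le M$.*

Put $\varepsilon=(1-\kappa-\rho)/3$ in case a) and $\varepsilon=(1-2\kappa)/16$ in case b). Note that $m\ge n/\log_2n$, so $r\le m^{\rho+o(1)}$.

Sections 4.1–4.4 treat a subproblem of the form (2) with $m$ variables, for which

$$2^{-m}m^{\kappa m}\le M\le m^{\kappa m},\qquad|a_0|\le M .$$

All statements are for large $m$. As in [5], the closure is shown to be nonempty by exhibiting protected points. Let $\mathcal S_0\subseteq\dots\subseteq\mathcal S_r\subseteq K$ have the following property:

(P) For each $t<r$ and each $f$, every point of $\mathcal S_t$ is a convex combination of points of $\operatorname{conv}\mathcal S_{t+1}$ at which $f\notin(0,1)$.

Then $\mathcal S_t\subseteq K^{(r-t)}$ by backward induction.

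### 4.1 Regular weights

Fix $b\in(0,1)$ and put

$$\gamma=\tfrac12\min\{b,\varepsilon\},\quad\eta=m^{-\kappa-\varepsilon},\quad\eta'=m^{-\kappa-3\varepsilon},\quad R=\lceil2m^\kappa\rceil,\quad k=\lceil\log^2m\rceil .$$

Implied constants may depend on $\kappa,\varepsilon,b$. The weights are called *regular* if the following three conditions hold, with the integer constant $Q_1$ from Lemma 4.2.

(R1) All weights lie in $[bM,M]$, and no integer $p\ge2$ divides more than $(1-b)m$ of them.

(R2) If $\theta\in\mathbb R$ and $|\theta a_i|_{\mathbb Z}\le\eta$ for at least $(1-\gamma)m$ indices, then $|\theta|_{\mathbb Z}\le1/(4M)$.

(R3) Let $F$ be a set of at least $m-\sqrt m$ indices and $d\in\mathbb R^F$. Suppose there are $k$ linearly independent $v\in\mathbb Z^F$ with $\|v\|_\infty\le R$ and $a_F^Tv=0$, each having a real $\theta$ with $|\theta a_i+d_iv_i|_{\mathbb Z}\le\eta'$ for all $i\in F$. Then $|Q_1d_i|_{\mathbb Z}\le m^{-2\kappa-5\varepsilon/2}$ for all but $\gamma m/4$ indices $i\in F$.

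Condition (R3) will control the real multipliers of the constraint $\operatorname{diag}(X)=e$.

**Lemma 4.2** *There is a constant $Q_1$ such that, for independent uniform weights, the probability that (R1) holds while (R2) or (R3) fails is $m^{-\Omega(m)}$.*

**Proof.** *(R2).* By Dirichlet's theorem there is a reduced fraction $h/p$ with $p\le4M$ and $|\theta-h/p|\le1/(4Mp)$. If $p\le1/(2\eta)$, then $|\theta a_i|_{\mathbb Z}\le\eta$ implies $|ha_i/p|_{\mathbb Z}<1/p$, hence $p\mid a_i$. By (R1), $p=1$, as required.

If $p>1/(2\eta)$, split $\{1,\dots,M\}$ into blocks of $p$ consecutive integers, the last possibly shorter. Within a block the multiples of $\theta$ are at least $3/(4p)$ apart modulo one. Hence $\Pr(|\theta a_i|_{\mathbb Z}\le2\eta)\le40\eta$. Choose an $\eta/M$-net among these $\theta\in[0,1]$. The probability that any of them meets the hypothesis of (R2) is at most

$$(M/\eta+1)\,2^m(40\eta)^{(1-\gamma)m}=m^{-\Omega(m)} .$$

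*(R3).* Collect the $k$ vectors as the columns of a matrix $V$, and their numbers $\theta$ in a vector $\theta\in[0,1)^k$. Round $\theta$ to multiples of $1/\lceil M/\eta'\rceil$, and round $d$ modulo one to multiples of $1/\lceil R/\eta'\rceil$. Then

$$|\theta_la_i+d_iV_{il}|_{\mathbb Z}\le3\eta'\qquad(i\in F,\ 1\le l\le k). \tag{7}$$

Put $H=1/\eta'$, and let $P_i\le3H$ be the number of integers $|h|\le H$ with $|d_ih|_{\mathbb Z}\le1/R$. Fix $F$ and $d$ such that $P_i\le\tau H$ for at least $\gamma m/4$ indices, where $\tau$ is a small constant. The first goal is to show that a suitable pair $(\theta,V)$ is then unlikely to exist.

Let $j$ be the dimension of the span of

$$\mathcal H=\{h\in\mathbb Z^k\mid\|h\|_\infty\le H,\ |\theta^Th|_{\mathbb Z}\le1/M\}.$$

At most $M^{k-j}e^{O(k^2\log m)}$ rounded vectors $\theta$ have a given $j$. Indeed, choose $j$ independent vectors of $\mathcal H$, the integers nearest to their products with $\theta$, and the $k-j$ coordinates of $\theta$ outside a nonzero minor. Cramer's rule confines each other coordinate to an interval of length $2\,j!\,H^j/M$.

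Next fix $\theta$ and $i$, and count the pairs $(a_i,V_{i\cdot})$ that satisfy (7). The function $\varphi(t)=3(\sin(\pi t/2)/(\pi t/2))^2$ is at least one on $[-1,1]$. Its Fourier transform is bounded by $6$ and supported in $[-\frac12,\frac12]$. The count is at most

$$\sum_{x\in\mathbb Z}\ \sum_{v,y\in\mathbb Z^k}\varphi\Big(\frac xM\Big)\prod_{l=1}^k\varphi\Big(\frac{v_l}R\Big)\varphi\Big(\frac{y_l-\theta_lx-d_iv_l}{3\eta'}\Big).$$

Apply Poisson summation first to each $y_l$, and then to $x$ and each $v_l$. With an absolute constant $C$, this bounds the count by

$$C^kM(R\eta')^k\,\#\{h\in\mathcal H\mid|d_ih_l|_{\mathbb Z}\le1/R\text{ for all }l\}\ \le\ C^kM(R\eta')^kP_i^{\,j}.$$

The last step holds because $j$ suitable coordinates determine $h$.

Some $k$ rows of $V$ form a nonsingular matrix. There are $e^{o(m)}$ choices for their positions and entries. The equations $V^Ta_F=0$ then determine the corresponding $k$ weights from the other rows and weights. Multiply the counts for the other rows and divide by $M^{|F|}$. The remaining factor $M^{-k}$ cancels the powers of $R$ up to $6^{km}$, since $R^m\le6^mM$. Summing over $\theta$, the probability that some $(\theta,V)$ exists is at most

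$$C_1^{km}\sum_{j=0}^k\big(M\eta'^{\,m-2\sqrt m}\big)^{k-j}\big(3^m\tau^{\gamma m/5}\big)^j$$

with an absolute constant $C_1$. The first bracket is at most $m^{-2\varepsilon m}$. For small $\tau=\tau(\gamma)$ the whole expression is at most $2^{-km}$. There are only $m^{O(m)}$ pairs $(F,d)$. So, except with probability $2^{-km/2}$, the hypothesis of (R3) forces $P_i>\tau H$ for all but $\gamma m/4$ indices.

For such an index, two of the integers counted by $P_i$ differ by some $1\le p\le3/\tau$, and $\sigma=|pd_i|_{\mathbb Z}\le2/R$. If $\sigma>0$, counting in each residue class modulo $p$ gives

$$\tau H\le p\Big(\frac{2H\sigma}p+2\Big)\frac4{R\sigma}=\frac{8H}R+\frac{8p}{R\sigma}.$$

Hence $\sigma=O(\eta'/R)=O(m^{-2\kappa-3\varepsilon})$. The rounding error of $d_i$ has the same order, so $Q_1=\lceil3/\tau\rceil!$ is suitable. □

### 4.2 The linear relaxation

**Lemma 4.3** *In case a), regular weights give $K_{LP}^{(r)}\ne\emptyset$.*

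**Proof.** Put $T=m^{1-\kappa-2\varepsilon}$, so that $r=o(T)$. Let $\mathcal S_t$ consist of the points of $K_{LP}$ that have at most $4t$ coordinates in $\{0,1\}$ and satisfy $|x_i-\frac12|\le(t+1)/T$ on the set $F$ of all other coordinates. The set $\mathcal S_0$ contains a multiple of $e$.

To verify (P), let $x\in\mathcal S_t$ with $0<f(x)<1$, and let $w$ be the gradient of $f$. If some $h$ supported on $F$ has $a^Th=0$, $w^Th=1$ and $\|h\|_\infty\le1/T$, use the points $x\pm h$.

Otherwise duality gives $\theta$ with $\|w_F-\theta a_F\|_1<T$. As $T/\eta=o(m)$, (R2) applies to $\theta$. After subtracting an integer multiple of $a^Tx-\beta$ from $f$, it follows that $w_i=0$ on a set $Z\subseteq F$ of at least $m/2$ indices. A bounded change of four coordinates outside $Z$ can be compensated, in the equation $a^Tx=\beta$, by a common shift of size $O(1/m)=o(1/T)$ on $Z$. This shift is linear in the change and does not affect $f$.

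If $w_F$ has at least four nonzero entries, move four such coordinates by $\pm\operatorname{sign}(w_i)/4$ and compensate. The two resulting points have $f\ge1$ and $f\le0$. Randomized rounding of these coordinates, with compensation, shows that both lie in $\operatorname{conv}\mathcal S_{t+1}$. If there are fewer than four nonzero entries, round all of those coordinates in the same way. Then $f$ is an integer at every resulting point. □

### 4.3 Splits of small width

From now until Section 4.5, case b) is assumed. Put $T=m^{6\varepsilon}$. Since $1-2\kappa=16\varepsilon$ and $r=o(m^{2\varepsilon})$,

$$(r+1)^3=o(T),\qquad(r+1)T=o(\sqrt m). \tag{8}$$

If a nonzero vector $c$ satisfies $4\|c\|_\infty^2\le\|c\|^2$, then for all $u$,

$$\sum_{i\ne j}(c_iu_j+u_ic_j)^2=2\|c\|^2\|u\|^2+2(c^Tu)^2-4\sum_ic_i^2u_i^2\ \ge\ \|c\|^2\|u\|^2. \tag{9}$$

Passing to the adjoint gives a linear map $y\mapsto\mathcal C_c(y)$ into the symmetric matrices with zero diagonal such that

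$$\mathcal C_c(y)\,c=y,\qquad\|\mathcal C_c(y)\|_F\le2\|y\|/\|c\|. \tag{10}$$

Let $|F|\ge m-\sqrt m$, and let $\bar a=(a_0,a_F)$ with any integer $|a_0|\le m^{1/4}M$. Two symmetric matrices indexed by $\{0\}\cup F$ are called *equivalent* if their difference has the form $D+\bar au^T+u\bar a^T$ with $D$ diagonal. These differences form the orthogonal complement of

$$\mathcal T=\{H=H^T\mid\operatorname{diag}(H)=0,\ H\bar a=0\}.$$

The next lemma says that a split of small width can be rewritten with small coefficients.

**Lemma 4.4** *There is a positive integer constant $Q$ with the following property for regular weights. If an integer matrix $W$ is equivalent to a matrix $N$ with $\|N\|_*\le T$, then $QW$ is equivalent to an integer matrix $W'$ with zero diagonal and $\|W'\|_F=O(T)$.*

**Proof.** Write $W=N+\operatorname{Diag}(d)+\bar au^T+u\bar a^T$.

*Step 1: most $d_i$ are nearly rational.* Split $N_{FF}=N_1+N_2$ according to the size of its eigenvalues, so that $\operatorname{rank}N_1\le m/\log^2m$ and $\|N_2\|\le T\log^2m/m$. By Hoeffding's inequality, at least half of the points $x\in\{0,\dots,R\}^F$ satisfy

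$$\|N_2(x-\tfrac R2e)\|_\infty\le R\|N_2\|\log m=o(\eta').$$

Classify these points by the value of $a_F^Tx$ and by their coordinates in an orthonormal basis of the range of $N_1$, rounded to multiples of $\eta'/(2Tm)$. There are at most $Me^{o(m)}$ classes, so one class has at least $2^{m/2}$ points. The differences $v$ within this class satisfy $a_F^Tv=0$, $\|v\|_\infty\le R$ and $\|N_{FF}v\|_\infty\le\eta'$. They include $k$ independent vectors, because a subspace of smaller dimension contains at most $(2R+1)^k$ of them.

For each such $v$, the vector $W_{FF}v=N_{FF}v+\operatorname{Diag}(d_F)v+(u_F^Tv)a_F$ is integer. Thus (R3) applies to $d_F$.

The spectral decomposition writes $N_{FF}$ as a product of two factors whose squared row norms are the diagonal entries of $(N_{FF}^2)^{1/2}$. These sum to at most $T$. Remove from $F$ the indices where they exceed $8T/(\gamma m)$, and also the exceptions in (R3). The remaining set $S$ has at least $(1-\gamma/2)m$ elements. After subtracting an integer diagonal matrix from $Q_1W_{SS}$, one obtains a symmetric integer matrix

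$$B=G_1G_2^T+Q_1(a_Su_S^T+u_Sa_S^T),$$

where all rows of $G_1$ and $G_2$ have squared norm at most $\nu=O(m^{-2\kappa-5\varepsilon/2})$. The remainders of the numbers $Q_1d_i$ are included here as additional columns of $G_1$ and $G_2$.

*Step 2: the bilinear form $B$ vanishes on $a_S^\perp$.* This is a determinant argument of the type used for tensor products of lattices; see [13]. Suppose the form has rank $l\ge1$ there. Let $\Lambda=\mathbb Z^S\cap a_S^\perp$ and $U_t=G_t^Ta_S^\perp$ for $t=1,2$. Let $U_1'$ be the orthogonal complement of $U_1\cap U_2^\perp$ in $U_1$, and define $U_2'$ likewise. Both have dimension $l$, and the scalar product pairs them nondegenerately.

Let $\Gamma_t$ be the projection of $G_t^T\Lambda$ onto $U_t'$. These groups span $U_t'$, and all scalar products between them are integers. Hence they are lattices, and $\det\Gamma_1\det\Gamma_2\ge1$. By symmetry assume $\det\Gamma_1\ge1$.

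By Hoeffding's inequality, the symmetric convex set $\{y\in U_1'\mid\|G_1y\|_\infty\le\sqrt\nu\log m\}$ contains at least three quarters of a cube $[-2,2]^l$. Its volume exceeds $2^l$, so by Minkowski's theorem it contains a nonzero point $y$ of the dual lattice of $\Gamma_1$. The vector $w=G_1y$ has $\|w\|_\infty\le\eta$, and its scalar products with $\Lambda$ are integers, not all zero.

Since $\Lambda$ is a primitive sublattice of $\mathbb Z^S$, there is a $\theta$ with $w+\theta a_S\in\mathbb Z^S$. By (R2) one may take $|\theta|\le1/(4M)$. This integer vector then has entries of absolute value less than one, so $w=-\theta a_S$. Thus $w\perp\Lambda$, a contradiction.

Consequently $2B=a_S\tilde u^T+\tilde ua_S^T$ for some $\tilde u$. By (R1) there is an integer vector $c$ with $a_S^Tc=1$. Therefore $\tilde u=2Bc-(c^TBc)a_S$ is integer.

*Step 3: the other rows.* Put $Q=2Q_1$ and extend $\tilde u$ by zeros. Replace $W$ by $QW-\bar a\tilde u^T-\tilde u\bar a^T$ and $N$ by $QN$, and adjust $d$ and $u$. Now $W_{ij}=0$ for distinct $i,j\in S$. By (9), $\|u_S\|=O(T/(M\sqrt m))$. For $i\notin S$, including $i=0$,

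$$W_{Si}=u_ia_S+y_i,\qquad y_i=N_{Si}+a_iu_S,\qquad\sum_{i\notin S}\|y_i\|^2=O(T^2).$$

Only $O(T^2/\eta^2)=o(m)$ entries of $y_i$ exceed $\eta$ in absolute value. So (R2) gives $|u_i|_{\mathbb Z}\le1/(4M)$. Subtract the nearest integer from each such $u_i$. This replaces $W$ by an equivalent integer matrix and does not change the $y_i$.

An entry of $W_{Si}$ now vanishes whenever the corresponding entry of $y_i$ is smaller than $3/4$ in absolute value. This holds for at least $m/2$ entries, so $|u_i|=O(\|y_i\|/(M\sqrt m))$. Altogether $\|\bar a\|\|u\|=O(T)$, and the off-diagonal part of $W$ is the required matrix $W'$. □

### 4.4 The semidefinite relaxation

The following consequence of the rounding formula in [11] is used:

(G) If a symmetric matrix $A$ has unit diagonal and $\|A-I\|\le\frac12$, then $A=\mathbb E\zeta\zeta^T$ for a random sign vector $\zeta$.

Indeed, the $j$-th entrywise power of $A-I$ has norm at most $2^{-j}$. So the entrywise sine of $\frac\pi2A$ is within $\sinh(\pi/4)<1$ of $I$. The signs of a Gaussian vector with this covariance have second moments $A$. By a global sign change, one coordinate of $\zeta$ can be made equal to one.

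**Lemma 4.5** *In case b), regular weights give $(K^+_{SDP})^{(r)}\ne\emptyset$.*

**Proof.** Put $\ell=800Q^2$, $k_0=8\ell$ and $C=50\sqrt{k_0}$. When the variables outside a set $F$ are fixed, their contribution to the equation is absorbed in $a_0$. A matrix is then described by its block

$$X=\begin{pmatrix}1&\mu^T\\ \mu&Y\end{pmatrix}$$

on $\{0\}\cup F$, with $\operatorname{diag}(X)=e$ and $X\bar a=0$. Let $\Pi_F$ be the orthogonal projection onto $a_F^\perp$. Let $\mathcal S_t$ consist of all such matrices with at most $k_0t$ fixed variables and

$$\|Y-\Pi_F\|\le8(t+1)/T,\qquad\|\mu\|\le C(t+1)^2/T .$$

Here $|a_0|\le(1+k_0t)M$.

The matrix $Y-\mu\mu^T$ annihilates $a_F$, and by (8) it is positive definite on $a_F^\perp$. Thus $X\succeq0$. Every principal submatrix of $X$ of order $o(m)$ is within $o(1)$ of the identity, so (G) gives all local inequalities. Hence $\mathcal S_t\subseteq K^+_{SDP}$ for $t\le r$.

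A point of $\mathcal S_0$ is given by

$$\mu=-\frac{a_0a}{\|a\|^2},\qquad Y=Y_0+\mathcal C_a(-a_0\mu-Y_0a), \tag{11}$$

where $Y_0$ is $\Pi_{\{1,\dots,m\}}$ with its diagonal reset to one. Indeed, $\|\mu\|=O(m^{-1/2})$ and $Y$ is within $O(1/m)$ of the projection.

*Fixing a block.* Let $X\in\mathcal S_t$ and $J\subseteq F$ with $|J|\le k_0$. Put $F'=F\setminus J$. Let $\hat X$, with blocks $\hat\mu,\hat Y$, satisfy $\hat X-X\in\mathcal T$, and assume:

(i) The block of $\hat X$ on $\{0\}\cup J$ is within $1/2$ of the identity.

(ii) $\hat\mu_{F'}$, $\hat Y_{F'F'}$ and $\Sigma=\hat Y_{F'J}-\hat\mu_{F'}\hat\mu_J^T$ differ by $o(1/T)$ from the same expressions for $X$.

Then $\hat X$ is a convex combination of points of $\mathcal S_{t+1}$ in which $J$ is fixed.

To see this, use (G) to choose $\zeta\in\{\pm1\}^J$ with mean $\hat\mu_J$ and second moments $\hat Y_{JJ}$. Its covariance $G$ is a Schur complement of the block in (i), so $G\succeq I/2$. Define

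$$a_0^\zeta=a_0+a_J^T\zeta,\qquad\mu^\zeta=\hat\mu_{F'}+\Sigma G^{-1}(\zeta-\hat\mu_J),$$

$$Y^\zeta=\hat Y_{F'F'}-\mathcal C_{a_{F'}}\big(a_0^\zeta\mu^\zeta+\hat Y_{F'F'}a_{F'}\big).$$

Then $\mathbb E\mu^\zeta=\hat\mu_{F'}$ and $\mathbb E\mu^\zeta\zeta^T=\hat Y_{F'J}$. The equation $\hat X\bar a=0$ has two consequences. First, $a_{F'}^T\Sigma=-a_J^TG$, and hence $a_{F'}^T\mu^\zeta=-a_0^\zeta$. Second, the argument of $\mathcal C$ has mean zero. So the matrices given by $(\zeta,\mu^\zeta,Y^\zeta)$ satisfy all linear equations and have mean $\hat X$.

By (8) and (ii), $\|\Sigma\|\le9(t+1)/T$. Therefore

$$\|\mu^\zeta\|\le\|\mu\|+36\sqrt{k_0}\,(t+1)/T+o(1/T)\le C(t+2)^2/T .$$

The argument of $\mathcal C$ equals $a_0^\zeta\mu^\zeta-\mathbb E\,a_0^\zeta\mu^\zeta$ and has norm $O((t+1)M)$. By (10) and (8), the correction has norm $o(1/T)$. Finally $\|(\Pi_F)_{F'F'}-\Pi_{F'}\|=O(1/m)$. So the new matrices lie in $\mathcal S_{t+1}$.

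*Verification of (P).* Let $X\in\mathcal S_t$ with $0<f[X]<1$. After substituting the fixed variables, $f[X]=\mathrm{const}+\frac18W\bullet X$ with a symmetric integer matrix $W$. If some $H\in\mathcal T$ has $\|H\|\le8/T$ and $W\bullet H=8$, use the points $X\pm H\in\mathcal S_{t+1}$.

Otherwise, by duality of the spectral and nuclear norms, $W$ is equivalent to a matrix of nuclear norm less than $T$. Let $W'$ be given by Lemma 4.4. There are two cases.

*Case 1: $W'$ has at least $4\ell$ nonzero entries above the diagonal.* If $\ell$ of them lie in $F\times F$, select these positions. Otherwise select $\ell$ positions $(0,j)$ with $W'_{0j}\ne0$ and $W'_{Fj}=0$. Let $J\subseteq F$ be the set of indices involved.

Give a symmetric matrix $H_0$ the entries $\operatorname{sign}(W'_{ij})/(160Q)$ at the selected positions. With $h=(H_0)_{J0}$, set $(H_0)_{F'J}=\mu_{F'}h^T$. All other entries above and on the diagonal are zero. The block of $H_0$ on $\{0\}\cup J$ has Frobenius norm $1/4$. Also $W'\bullet H_0\ge10Q$, since either $h=0$ or $W'_{F'J}=0$.

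From $\mu^Ta_F=-a_0$ it follows that $\|H_0\bar a\|=O((t+1)M)$. By (10) and (8), the matrix $H=H_0-\mathcal C_{\bar a}(H_0\bar a)\in\mathcal T$ satisfies $\|H-H_0\|_F=o(1/T)$. Thus $W\bullet H=W'\bullet H/Q\ge8$, so $f[X+H]\ge1$ and $f[X-H]\le0$. Both matrices $X\pm H$ satisfy (i) and (ii), because the terms $\mu_{F'}h^T$ cancel in $\Sigma$. Hence both lie in $\operatorname{conv}\mathcal S_{t+1}$.

*Case 2: $W'$ has fewer such entries.* Let $J\subseteq F$ consist of all indices of $F$ involved in them, and fix this block with $\hat X=X$. For each $\zeta$, the function $f$ is constant on the affine space given by the linear equations of the resulting subproblem. It remains to show that this constant is an integer. It suffices to find a point of that affine space at which all $x_i$ and $x_ix_j$ take integer values.

By (R1), the equation of the subproblem has a solution $x\in\mathbb Z^{F'}$. For each $i\in F'$, the set $F'\setminus\{i\}$ can be split into two parts whose weights have greatest common divisor one. A random partition works, because at most $m\log_2M$ primes divide a weight, and each fails to divide at least $bm/2$ weights of this set. Hence there are integer vectors $v^i,\tilde v^i\perp a_{F'}$ whose supports meet only in $i$, where both equal one. The integer matrix

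$$Z=xx^T+\sum_{i\in F'}\frac{x_i-x_i^2}2\big(v^i(\tilde v^i)^T+\tilde v^i(v^i)^T\big)$$

satisfies $\operatorname{diag}(Z)=x$ and $Za_{F'}=(a_{F'}^Tx)\,x$. Assigning the value $Z_{ij}$ to $x_ix_j$ gives the required point. □

### 4.5 Counting the nodes

The branching rule could leave only weights with a common divisor free. The following proof shows that this saves at most a constant factor.

**Proof of Proposition 4.1.** Choose a constant $g_0\ge2$ so large that $\sum_{g>g_0}2^ng^{-\delta n/4}\to0$. Put $\lambda=\delta/(8\log_2g_0)$, $b=\lambda/2$ and $Q_0=g_0!$. The following statements hold w.h.p.

- No $g>g_0$ divides $\delta n/4$ or more weights.
- At most $\delta n/2$ weights are smaller than $\delta M/4$.
- At least $Q_0$ weights are congruent to one modulo $Q_0$.
- If $|F|=m$, $g\le g_0$ divides all entries of $a_F$, and $a_F/g$ satisfies (R1) with $\lfloor M/g\rfloor$ in place of $M$, then $a_F/g$ is regular.

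The last statement follows from Lemma 4.2. Conditioned on divisibility, $a_F/g$ is uniform, and there are only $m^{o(m)}$ pairs $(F,g)$.

Consider a tree of Algorithm 1, and put $n_0=n-m-\lceil\delta n\rceil$. At a node of depth at most $n_0$, let $A_g$ be the set of free indices with $a_i\ge\delta M/4$ and $g\mid a_i$. Then $|A_1|\ge m+\delta n/2$. Choose $g\le g_0$ to maximize $|A_g|+\lambda n\log_2g$. Then $|A_g|\ge m+3\delta n/8$, and $|A_{gp}|\le|A_g|-\lambda n$ for every $p\ge2$. For a random $m$-subset $F\subseteq A_g$, a given prime violates (R1) for $a_F/g$ with probability $e^{-\Omega(m)}$. At most $n\log_2M$ primes matter, so $F$ can be chosen with $a_F/g$ regular.

Follow a uniformly random $\xi\in\{0,1\}^n$ down the tree until a leaf or depth $n_0$ is reached. Take $g$ and $F$ for that node. The event $a^T\xi\equiv\beta\pmod{Q_0}$ has probability at least $2^{-Q_0}$. The sum $\sum_{i\notin A_g}a_i(2\xi_i-1)$ is a stopped martingale of variance at most $nM^2$. So with probability at least $2^{-Q_0-1}$, the congruence holds and this sum is at most $n^{2/3}M$ in absolute value.

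In that event, fix all variables outside $A_g$ according to $\xi$. Then fix those in $A_g\setminus F$ one at a time, giving $z_i$ the sign opposite to the current $a_0$. Their total weight is $\Omega(nM)$, so in the end $|a_0|\le M$. By the congruence, the remaining right hand side is divisible by $g$. After division by $g$, Lemma 4.3 or Lemma 4.5 applies to the remaining equation. By monotonicity of the closure, the node is not a leaf.

Thus $\xi$ reaches depth $n_0$ with probability at least $2^{-Q_0-1}$, and the tree has $\Omega(2^{n_0})$ leaves. □

**Proof of Theorems 2.1 and 2.2.** The upper bounds were proved in Section 3. In Proposition 4.1, $m=(\alpha/\kappa+o(1))n$. For Theorem 2.1, let $\rho$ and $\delta$ tend to zero, and let $\kappa$ tend to $1$ in case a) and to $1/2$ in case b). For the statement on $K_{LP}$ in Theorem 2.2, choose $\alpha<\kappa<1-\rho$.

For $r=0$, repeat the last proof with $m=\lceil\delta n\rceil$, $g=1$ and an arbitrary $m$-subset $F\subseteq A_1$. Only the point (11) is needed. Its membership in $K^+_{SDP}$ uses only the bounds on $a_i$ and $a_0$. □

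**Proof of Theorem 2.3.** If $M\le4^n$, then $K^+_{SDP}\subseteq K_{opt}$, and Proposition 4.1 applies with a small $\kappa$ and $m=O(n/\log n)$.

Otherwise the weights are truncated. Put $q=\lfloor M/4^n\rfloor$, $M'=\lfloor M/q\rfloor\in[4^n,2\cdot4^n]$ and $a_i'=\lceil a_i/q\rceil$. W.h.p. all $a_i\le qM'$. Conditioned on this, the $a_i'$ are independent and uniform in $\{1,\dots,M'\}$. Moreover $\omega>\beta+2nq$, except with probability at most $2^n(4nq+2)/M=o(1)$.

Put $\beta'=\lceil e^Ta'/2\rceil+n$, and let $X$ lie in $K^+_{SDP}$ for the equation $a'^Tx=\beta'$. On affine functions $h$, the expression $\|h\|_X=(h^2[X])^{1/2}$ is a seminorm. It satisfies $\|a'^Tx-\beta'\|_X=0$ and $\|x_i-\frac12\|_X=\frac12$. With $c=a^Te/2+q(\beta'-e^Ta'/2)$ it follows that

$$\|a^Tx-c\|_X=\|(a-qa')^T(x-\tfrac12e)\|_X\le nq/2 .$$

Since $[c-nq/2,\,c+nq/2]\subseteq[\beta,\omega-1]$, the triangle inequality gives (3). So $K_{opt}$ contains the relaxation of the truncated equation, to which Proposition 4.1 applies as before. □

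## 5 Final remark

Some bound on the number of rounds is necessary when only leaves are counted, because $n$ rounds make each of the relaxations empty whenever there is no integer solution. The exponent $1/8$ is not claimed to be best possible. The lower bounds do not cover branching on general disjunctions, or cutting plane proofs of larger rank in which every cut is counted. The upper bounds concern the best case: the cuts of Theorem 2.2 are few and short, but no efficient method for finding them is given.
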